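# Optimal Kernel Alignment and Small-Loss Regret for Online Kernel Learning at a Cost Linear in the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online kernel learning with the hinge loss. Li and Liao (2023a) obtained regret $O(\sqrt{\mathcal A_T})$, where $\mathcal A_T$ is the kernel alignment, at polylogarithmic cost when the eigenvalues of the kernel matrix decay exponentially. For other spectra their bound with $B$ stored examples is $O(\sqrt{T\mathcal A_T/B})$. We give a randomized algorithm that adapts to every spectrum, with space and expected amortized time $O(dB)$. Its bound replaces $\mathcal A_T$ by the loss $L^*\le\mathcal A_T$ of the best hypothesis. Under polynomial decay of any degree $p>1$, its expected regret is $O(\sqrt{L^*}+1)$ at cost $O(dT^{1/p})$. The earlier method needs cost $O(dT^{3/p}+T^{6/p})$ to guarantee $O(\sqrt{\mathcal A_T})$. We prove that our trade-off between regret and budget is optimal for kernel expansions of bounded norm. Up to logarithms, it is also optimal for all learners that see the data through kernel evaluations against $B$ stored examples.

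## 1 Introduction

In round $t$ of online kernel classification, a learner holds a hypothesis $f_t$ from a reproducing kernel Hilbert space $\mathcal H$. It receives $\mathbf x_t\in\mathbb R^d$ and then $y_t\in\{-1,1\}$, and pays the hinge loss $\ell(f_t(\mathbf x_t),y_t)=\max\{0,1-y_tf_t(\mathbf x_t)\}$. Its regret against the ball $\mathbb H=\{f\in\mathcal H:\|f\|\le U\}$ is
$$
\mathrm{Reg}=\sum_{t=1}^T\ell(f_t(\mathbf x_t),y_t)-L^*,\qquad L^*=\min_{f\in\mathbb H}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).
$$
Online gradient descent (Zinkevich 2003) has regret $O(\sqrt T)$. Its cost, meaning its space and time per round, is $O(dT)$.

Both can be reduced on easy data. The POMDR algorithm of Li and Liao (2023a) has regret $O(\sqrt{\mathcal A_T})$ at cost $O(d\ln T+\ln^2T)$ if the kernel matrix has exponentially decaying eigenvalues. Otherwise it switches to a rule that ignores the spectrum. Its first phase, POMD, keeps the regret $O(\sqrt{\mathcal A_T})$ under polynomial decay, but its cost bound is $o(T)$ only for degree $p>6$. The later M-OMD-H algorithm (Li and Liao 2024) improves the general bound, but does not use the spectrum either. This leaves a question: *what is the best regret for a given budget and eigenvalue decay, and can it be reached at a cost linear in the budget?*

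We answer it with an algorithm called DAR (Dual Averaging with Rounding). Its regret is governed by the eigenvalue tail divided by the budget. It needs no knowledge of $\mathcal A_T$, $L^*$ or the spectrum. Table 1 compares its two variants with earlier algorithms.

| Algorithm | Eigenvalue decay | Regret | Cost |
|---|---|---|---|
| POMDR | any | $\sqrt{\mathcal A_T}+\sqrt{T\mathcal A_T/B}$ | $dB$ |
| M-OMD-H | any | $\sqrt B+\mathcal A_T\ln T/\sqrt B$ | $dB$ |
| **DAR-M** | any | $\sqrt{L^*}+L^*/\sqrt B$ | $dB$ |
| POMD | degree $p>1$ | $\sqrt{\mathcal A_T}$ | $dT^{3/p}+T^{6/p}$ |
| **DAR-M** | degree $p>1$ | $\sqrt{L^*}$ | $dT^{1/p}$ |
| POMDR | exponential | $\sqrt{\mathcal A_T}$ | $d\ln T+\ln^2T$ |
| **DAR-W** | exponential | $\sqrt{L^*}$ | $d\ln T+\ln^2T$ |
| **DAR-M** | exponential | $\sqrt{L^*}$ | $d\ln T\ln\ln T$ |

*Table 1. Orders of growth for normalized kernels and constant $U\ge1$, without additive constants. Here $L^*\le\mathcal A_T$. The bounds for M-OMD-H and DAR hold in expectation.*

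POMD approximates each gradient accurately. DAR instead rounds the coefficients of the gradient sum without bias, so the errors add in square. The main work is to make their variance depend on the eigenvalue tail without storing a kernel matrix.

## 2 Related Work

**Budgeted learning.** Kernel alignment regret bounds go back to Liao and Li (2021). Li and Liao (2022) showed that the worst-case regret on a budget has order $\sqrt T+T/\sqrt B$. Li and Liao (2024) gave small-loss upper and lower bounds for smooth losses. Ahpatron (Liao et al. 2024) makes $L^*+O(L^*/\sqrt B+\sqrt B)$ mistakes at cost $O(dB+B^2)$. That is a bound on mistakes rather than on hinge regret. The same paper observed that $L^*\le\mathcal A_T$. None of these bounds depends on the spectrum.

For the square loss and polynomial decay, Li and Liao (2023b) obtained small-loss regret at cost $O(dT^{2/p}+T^{4/p})$. Leverage score sampling (Calandriello, Lazaric and Valko 2017) keeps $\tilde O(T^{1/p})$ examples, at a cost quadratic in that number.

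**Compression.** Carrell et al. (2025) bound the error of equal-weight thinning through kernel eigenvalues. Their bounds need at least $\sqrt T$ points to reach error $T^{-1/2}$. Hayakawa, Oberhauser and Lyons (2022) obtain eigenvalue-tail bounds offline for quadrature with positive weights.

**Ideas that we use.**

- The learner is a form of dual averaging (Nesterov 2009). Its number of updates is bounded as in the classical analysis of the Perceptron. Unbiased removal of support vectors appears in Zhao et al. (2012).
- Our first rounding procedure is related to the cube method (Deville and Tillé 2004; Chauvet and Tillé 2006), the Gram–Schmidt walk (Bansal et al. 2018) and sub-isotropic rounding (Bansal 2019).
- The second finds a partial coloring by optimizing a random linear function, as in Eldan and Singh (2018). It uses merge-and-reduce (Bentley and Saxe 1980) with unequal capacities (Karnin, Lang and Liberty 2016).
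- Our analysis of adaptive adversaries uses residual sampling (Bhaskara et al. 2019) and the determinant identity behind Theorem 1 of Li and Liao (2023a).
- Our first lower bound rescales the usual construction from orthogonal examples (Dekel, Shalev-Shwartz and Singer 2008). Cesa-Bianchi, Mansour and Shamir (2015) proved batch lower bounds under limited kernel access.

## 3 Problem Setting

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)\le1$. It is *normalized* if equality always holds. A kernel evaluation takes time $O(d)$, and arithmetic is exact. Throughout, $T\ge16$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

Put $z_t=y_t\kappa(\mathbf x_t,\cdot)$ and $\mu=\frac1T\sum_tz_t$. With kernel matrix $\mathbf K_T$ and label vector $\mathbf Y_T$, the kernel alignment is
$$
\mathcal A_T=\operatorname{tr}\mathbf K_T-\tfrac1T\mathbf Y_T^\top\mathbf K_T\mathbf Y_T=\sum_t\|z_t-\mu\|^2=\min_{g\in\mathcal H}\sum_t\|z_t-g\|^2 .
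$$
Let $L^*(u)$ be the least cumulative loss of a hypothesis of norm at most $u$, so that $L^*=L^*(U)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf K_T$, and let $\tau(k)=\sum_{i>k}\lambda_i$. The Gram matrix of the $z_t$ has the same eigenvalues. For any vectors $v_i$ with Gram matrix $Q$,
$$
\min_{\dim F\le k}\sum_i\operatorname{dist}^2(v_i,F)=\sum_{i>k}\lambda_i(Q),\tag{1}
$$
where $F$ ranges over subspaces. As in Li and Liao (2023a), we single out two conditions, with $R_0=\Theta(T)$:

- **(E)** $\lambda_i\le R_0\rho^i$ for all $i$, where $0<\rho<1$.
- **(P)** $\lambda_i\le R_0i^{-p}$ for all $i$, where $p>1$.

Under these conditions, $O(\cdot)$ may depend on $\rho$, $p$ and $R_0/T$. An adaptive adversary may see all past random choices of the learner. It satisfies (E) or (P) if every sequence it can produce does.

## 4 Algorithm

A *rounding procedure* receives at most $M$ vectors $z_1,z_2,\dots$ of norm at most $1$. The vectors, and the end of the stream, may depend on its past behavior. Each vector enters with weight $1$. The procedure then changes the weights at random, keeping them nonnegative and preserving their conditional means. It discards vectors of weight zero and retains at most $B$.

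After input $j$, its output is the weighted sum $\theta_j=\sum_ia_iz_i$. The errors $\varepsilon_j=\theta_j-\theta_{j-1}-z_j$ are martingale differences. If $M\le B$, no rounding is done.

### 4.1 DAR

Call round $t$ *active* if $y_tf_t(\mathbf x_t)<1$.

> **Algorithm 1 (DAR).** Input: $U$ and $B$. For $M=1,2,4,\dots$, run the following epoch.
>
> 1. Start a new rounding procedure for $M$ inputs. Set $\theta=0$ and $V=0$.
> 2. In round $t$, use $f_t=2U\theta/\sqrt{\|\theta\|^2+V}$, with $0/0=0$.
> 3. If the round is active, give $z_t$ to the procedure and obtain $\theta'$. Set $V\leftarrow V+\|\theta'-\theta\|^2$ and $\theta\leftarrow\theta'$.
> 4. End the epoch after $M$ active rounds.

As with POMD, $f_t$ may lie outside $\mathbb H$. Here $\|f_t\|\le2U$. The variants DAR-W and DAR-M use the procedures WALK and MERGE.

### 4.2 WALK

Let $n=\lfloor B/2\rfloor$ and $w=M/n>1$. A stored vector is *free* if its weight lies in $(0,w)$. A weight that reaches $w$ never changes again. When there are $s=n+1$ free vectors, form the $s\times s$ matrices
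$$
\Gamma=(\langle z_i,z_j\rangle)_{i,j}+\frac1wI,\qquad H=\Gamma^{-1}-\frac{\Gamma^{-1}\mathbf 1\mathbf 1^\top\Gamma^{-1}}{\mathbf 1^\top\Gamma^{-1}\mathbf 1}.
$$
Let $a$ be the vector of free weights. Let $\alpha_i^+,\alpha_i^->0$ be the largest numbers with $a\pm\alpha_i^\pm He_i\in[0,w]^s$.

Draw $i$ with probability proportional to $1/(\alpha_i^+\alpha_i^-H_{ii})$. Then move to $a+\alpha_i^+He_i$ with probability $\alpha_i^-/(\alpha_i^++\alpha_i^-)$, and otherwise to $a-\alpha_i^-He_i$.

### 4.3 MERGE

MERGE stores no matrix. It is built from the following step.

**SHRINK.** The input is $s\ge1600$ vectors with weights $0<a_1\le\dots\le a_s$, and a number $m\ge\max\{s,\sum_ia_i\}$. Put $q=\lfloor s/3\rfloor$, $b=m/q$, $\sigma=b^{2/5}$ and
$$
v_i=a_iz_i-a_{q+i}z_{q+i}+(a_{q+i}-a_i)z_{2q+i},\qquad i\le q.\tag{2}
$$
Let $Q$ be the Gram matrix of the $v_i$. Its entries are recomputed when needed.

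1. Make a trial for each $\nu=\sigma^2,2\sigma^2,4\sigma^2,\dots$. A trial draws a fresh uniform $\xi\in\{-1,1\}^q$. It then runs $\lceil230qb^{9/10}\rceil$ iterations of accelerated coordinate descent (Lemma 3, with $L_0=4b^2/\sigma^2$) on
$$
\Psi(\mathbf u)=\frac{\mathbf u^\top Q\mathbf u}{2\nu}-\langle\xi,\mathbf u\rangle,\qquad \mathbf u\in[-1,1]^q.
$$
Accept the first output that satisfies $\mathbf u^\top Q\mathbf u\le4\nu q$ and has $|u_i|\ge1-\sigma/b$ for at least $q/200$ indices.
2. Draw one fair sign $\zeta$. For each $i$, add $\zeta u_i$ times the three coefficients in (2) to the corresponding weights.
3. Discard zero weights. Pair the remaining vectors of weight at most $\sigma$, leaving at most one unpaired. In each pair independently, give both weights to one member, chosen with probability proportional to its weight.

**Buffers.** Let $M>B$ be a power of two. Choose the integer $D$ with $M2^{-D}\in(B/8,B/4]$. Define $D_0=0$ and
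$$
D_{r+1}=D_r+1+\left\lfloor\tfrac1{40}\min\{D_r,D-D_r\}\right\rfloor,
$$
until $D_h=D$. Put
$$
m_r=M2^{-D_r},\qquad n_r=\left\lfloor\tfrac B4\max\{(r+1)^{-2},1/h\}\right\rfloor .
$$
There are buffers $0,\dots,h$. Input number $j$ enters buffer $h$. Then, for $r=h-1,\dots,0$, if $m_{r+1}$ divides $j$, MERGE makes a *call at level $r$*. The call empties buffer $r+1$ into buffer $r$ and applies SHRINK with $m=m_r$ until at most $n_r$ vectors remain. The output $\theta_j$ is the weighted sum over all buffers.

## 5 Main Results

### 5.1 The Rounding Error

A *$k$-chain* is a sequence $F_1\subseteq F_2\subseteq\cdots$ of subspaces of dimension at most $k$. The subspace $F_j$ may depend on the history up to the arrival of $z_j$, and on auxiliary coins independent of the run. Write $\delta_j=\operatorname{dist}^2(z_j,F_j)$, and let $\operatorname{res}(k)$ be the infimum of $\mathbb E\sum_j\delta_j$ over $k$-chains. Chains appear only in the analysis.

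Taking $F_j=\{0\}$ gives $\operatorname{res}(k)\le M$. If the inputs are a subsequence of a fixed sequence of examples, (1) gives $\operatorname{res}(k)\le\tau(k)$.

For a small absolute constant $c_0$, put
$$
k_r=\left\lfloor\frac{c_0B}{\min\{(r+1)^2,\ln\ln T\}}\right\rfloor,\qquad r\ge0.
$$
From now on we assume $B\ge2$ for WALK and $B\ge c_0^{-1}\ln\ln T$ for MERGE.

**Theorem 1 (Rounding error).** *Let $M\le T$ be a power of two. Both procedures retain at most $B$ vectors.*

*(a) WALK uses space and amortized time $O(dB+B^2)$, and*
$$
\mathbb E\sum_j\|\varepsilon_j\|^2\le16M+48\frac MB\operatorname{res}(\lfloor B/4\rfloor).
$$
*(b) MERGE uses space $O(dB)$ and expected total time $O(dBM)$, and*
$$
\mathbb E\sum_j\|\varepsilon_j\|^2\le CM+C\frac MB\sum_{r\ge0}2^{-r/2}\operatorname{res}(k_r).
$$

We prove (a) here. Appendix B proves (b), and Appendix F gives the remaining implementation details.

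*Proof of (a).* The matrix $H$ is positive semidefinite, its null space is spanned by $\mathbf 1$, and $H\Gamma H=H$. Hence $H_{ii}>0$, and a move preserves the total weight. So at most $M/w=n$ weights equal $w$. Every move sends a free weight to $0$ or $w$, so at most $2n\le B$ vectors are retained.

Fix a $k$-chain with $k=\lfloor B/4\rfloor\le n/2$, and consider one move. Let $\tilde z_i=(z_i,w^{-1/2}e_i)\in\mathcal H\oplus\mathbb R^s$, and let $\tilde Z$ have these columns. Then $\tilde Z^*\tilde Z=\Gamma$ and $\|\tilde ZHe_i\|^2=H_{ii}$. The operator $\Pi=\tilde ZH\tilde Z^*$ is an orthogonal projection of rank $n$.

Let $P^\perp$ project onto the orthogonal complement of the current subspace of the chain. Then $\|P^\perp\tilde z_i\|^2\le\tilde\delta_i:=\delta_i+1/w$, and
$$
\frac n2\le\operatorname{tr}(P^\perp\Pi)=\sum_i\langle P^\perp\tilde z_i,\tilde ZHe_i\rangle\le\sum_i\sqrt{\tilde\delta_iH_{ii}}\le\sqrt{s\sum_i\tilde\delta_iH_{ii}} .
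$$
Since $n\ge s/2$, this gives $\sum_i\tilde\delta_iH_{ii}\ge s/16$.

Let $W=\sum_i1/(\alpha_i^+\alpha_i^-H_{ii})$. Given $i$, the step length has mean zero and second moment $\alpha_i^+\alpha_i^-$. So the conditional expected squared error of the move is at most $s/W$. On the other hand, counting only the change of the drawn coordinate,
$$
\mathbb E\sum_i\tilde\delta_i(\Delta a_i)^2\ge\frac1W\sum_i\tilde\delta_iH_{ii}\ge\frac s{16W}.
$$
Each weight is a martingale in $[0,w]$ that starts at $1$. Its expected quadratic variation, given the history at its arrival, is therefore at most $w$. Summing over the moves gives
$$
\mathbb E\sum_j\|\varepsilon_j\|^2\le16w\,\mathbb E\sum_j\tilde\delta_j\le16M+16w\,\mathbb E\sum_j\delta_j .
$$
Finally, $w\le3M/B$. ∎

### 5.2 Regret Bound

Define
$$
\gamma_B=1+\frac{\tau(\lfloor B/4\rfloor)}B\quad\text{for DAR-W},\qquad
\gamma_B=1+\frac1B\sum_{r\ge0}2^{-r/2}\tau(k_r)\quad\text{for DAR-M}.
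$$

**Theorem 2 (Regret bound).** *DAR-W has space and amortized time per round $O(dB+B^2)$. DAR-M has space and expected amortized time per round $O(dB)$. For every fixed sequence of examples and every $u\in[0,U]$, both satisfy*
$$
\mathbb E[\mathrm{Reg}]\le CU\sqrt{\gamma_B\bigl(L^*(u)+\gamma_Bu^2\bigr)}.\tag{3}
$$
*If also $u\le c\sqrt B$, then with $\Lambda=L^*(u)+u^2$,*
$$
\mathbb E[\mathrm{Reg}]\le CU\sqrt{\Lambda\,\min\{\gamma_B,\,1+\Lambda/B\}}.\tag{4}
$$
*Against an adaptive adversary, the bounds hold with $L^*(u)$ replaced by its expectation, and $\tau(k)$ replaced by any deterministic bound on $\operatorname{res}(k)$ that is valid in every epoch, given the history at its start.*

**Corollary 1.** *Let $\kappa$ be normalized, $U\ge1$ and $B\ge C$. Put $\bar{\mathcal A}=1+\mathbb E[\mathcal A_T]$. Against any adaptive adversary, both variants satisfy the following.*

1. *With no condition on the spectrum, $\mathbb E[\mathrm{Reg}]=O\bigl(U\sqrt{\bar{\mathcal A}}+U\bar{\mathcal A}/\sqrt B\bigr)$.*
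2. *Under (P),*
$$
\mathbb E[\mathrm{Reg}]=O\left(U\sqrt{\bar{\mathcal A}\left(1+\min\left\{\frac{\bar{\mathcal A}}B,\frac T{B^p}\right\}\right)}\right).
$$
*In particular, DAR-M has expected regret $O(U\sqrt{\bar{\mathcal A}})$ at cost $O(dT^{1/p})$.*
3. *Under (E), $\mathbb E[\mathrm{Reg}]=O(U\sqrt{\bar{\mathcal A}})$ for a suitable $B=O(\ln T)$ with DAR-W, or $B=O(\ln T\ln\ln T)$ with DAR-M.*

*One may replace $\bar{\mathcal A}$ by $\mathbb E[L^*]+U^2$ in part 3, in part 2 if $B\ge T^{1/p}$, and in all parts if $B\ge CU^2$.*

We compare this with Corollary 1 of Li and Liao (2023a).

- **Arbitrary spectrum.** The budget term falls from $\sqrt{T\mathcal A_T/B}$ to $\mathcal A_T/\sqrt B$. Relative to M-OMD-H, the factor $\ln T$ disappears and the bound no longer grows with $B$.
- **Polynomial decay.** With $B=T^{1/p}$ and $\mathcal A_T=\Theta(T)$, the bounds of POMDR and M-OMD-H have order at least $T^{1-1/(2p)}$. Ours is $O(\sqrt T)$ at the same order of cost.
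- **Exponential decay.** For fixed $d$, the cost falls from $\ln^2T$ to $\ln T\ln\ln T$.

Replacing $\mathcal A_T$ by $L^*$ is a further gain in each case. For a normalized nonnegative kernel and class sizes $T_\pm$, we have $\mathbf Y_T^\top\mathbf K_T\mathbf Y_T\le T_+^2+T_-^2$. Hence $\mathcal A_T\ge2T_+T_-/T$. With balanced classes, an alignment bound is never better than $\sqrt T$, even if $L^*=0$.

**Remark 1.** POMDR is deterministic, whereas the bounds above hold in expectation. Part 1 and its small-loss form also have a deterministic version. Give every epoch exactly $B$ active rounds, so that no rounding occurs. Then (4), with $1+\Lambda/B$ in place of the minimum, holds surely at worst-case cost $O(dB)$. See Appendix C.

**Remark 2.** If only $\kappa(\mathbf x,\mathbf x)\in[A,1]$ with $A>0$, Corollary 1 holds for $U\ge3/\sqrt A$, with constants depending on $A$. This follows from the second claim of Lemma 4. For smaller $U$, one can run DAR with radius $3/\sqrt A$.

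### 5.3 Lower Bound

We consider two classes of randomized learners. DAR belongs to both.

- An *expansion learner* chooses $f_t$ before seeing $\mathbf x_t$. The hypothesis has norm at most $2U$ and is a kernel expansion over at most $B$ earlier instances.
- A *kernel-access learner* keeps at most $B$ earlier instances and sees $\mathbf x_t$ only through its kernel values with them and with itself. It has unlimited other memory and may predict any real number.

The second class allows rescaled and nonlinear predictions. Neither class covers methods such as random features, which read the coordinates of $\mathbf x_t$.

**Theorem 3 (Lower bound).** *Let $U\ge3$, let $N$ be an integer with $C\le N\le T$, and let $1\le\gamma\le N/\max\{2B,U^2\}$. For each class there is a distribution over sequences of unit vectors and labels, with the linear kernel, such that $\mathcal A_T\le4N$ and $\tau(2)\le\gamma B$ always hold, and:*

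*(a) $\mathbf K_T$ has rank at most $64B+2$, and every expansion learner has $\mathbb E[\mathrm{Reg}]\ge U\sqrt{N\gamma}/32$;*

*(b) $\mathbf K_T$ has rank $O(B\ln^2N)$, and every kernel-access learner has $\mathbb E[\mathrm{Reg}]\ge cU\sqrt{N\gamma}/\ln N$.*

For $B\ge C$, bound (4) with $u=1$ gives $O(U\sqrt{N\gamma})$ on all sequences with these two properties. So Theorem 2 is tight.

In (a), $\lambda_i\le\gamma B/(i-2)$ for $3\le i\le64B+2$. Thus (P) holds with $R_0=O(T)$ whenever $\gamma\le T/B^p$. For $U^2\le B\le\min\{N/2,T^{1/p}\}$, the choice $\gamma=\min\{N/(2B),T/B^p\}$ matches part 2 of Corollary 1. For constant $U$, the budget that an expansion learner needs for regret $O(\sqrt N)$ on all sequences with (P) and $\mathcal A_T=O(N)$ is therefore
$$
\Theta\bigl(\min\{N,\,T^{1/p}\}\bigr).
$$
Similarly, (E) holds whenever $\gamma\le T\rho^{64B+2}/B$. Taking $N=T$ shows that the budget $O(\ln T)$ of DAR-W is optimal in this class.

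## 6 Extension: Batch Learning

Let the examples be i.i.d., and let $\mathcal E(f)$ be the expected hinge loss of $f$. Let $\bar f$ be drawn uniformly from the hypotheses $f_1,\dots,f_T$ of DAR.

**Theorem 4 (Excess risk bound).** *With $\bar\gamma=\mathbb E[\gamma_B]$, for every $u\in[0,U]$,*
$$
\mathbb E[\mathcal E(\bar f)]-\mathcal E^*\le\frac{CU}T\sqrt{\bar\gamma\bigl(\mathbb E[L^*(u)]+\bar\gamma u^2\bigr)},\qquad\mathcal E^*=\min_{f\in\mathbb H}\mathcal E(f).
$$
*If the covariance operator has eigenvalues $O(i^{-p})$ with $p>1$, DAR-M attains excess risk $O(U\sqrt{\mathcal E^*/T}+U^2/T)$ in one pass, with space $O(dT^{1/p})$ and expected total time $O(dT^{1+1/p})$.*

## 7 Conclusion

Unbiased rounding gives the optimal trade-off between hinge regret and budget for expansion learners. Under polynomial decay, it does so at a cost linear in the budget. For general spectra, the linear-cost variant loses a factor $\ln\ln T$ in the index of the eigenvalue tail. We leave open whether this factor can be removed, and whether a deterministic algorithm can match the spectral bounds. The constants in MERGE are large, and we have not tested it experimentally.

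## References

- Bansal, N. 2019. On a generalization of iterated and randomized rounding. *STOC*.
- Bansal, N.; Dadush, D.; Garg, S.; Lovett, S. 2018. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
- Bentley, J. L.; Saxe, J. B. 1980. Decomposable searching problems I. *J. Algorithms*.
- Bhaskara, A.; Lattanzi, S.; Vassilvitskii, S.; Zadimoghaddam, M. 2019. Residual based sampling for online low rank approximation. *FOCS*.
- Calandriello, D.; Lazaric, A.; Valko, M. 2017. Second-order kernel online convex optimization with adaptive sketching. *ICML*.
- Carrell, A. M.; Gong, A.; Shetty, A.; Dwivedi, R.; Mackey, L. 2025. Low-rank thinning. *ICML*.
- Cesa-Bianchi, N.; Mansour, Y.; Shamir, O. 2015. On the complexity of learning with kernels. *COLT*.
- Chauvet, G.; Tillé, Y. 2006. A fast algorithm for balanced sampling. *Computational Statistics*.
- Dekel, O.; Shalev-Shwartz, S.; Singer, Y. 2008. The Forgetron: a kernel-based Perceptron on a budget. *SIAM J. Comput.*
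- Deville, J.-C.; Tillé, Y. 2004. Efficient balanced sampling: the cube method. *Biometrika*.
- Eldan, R.; Singh, M. 2018. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*.
- Fercoq, O.; Richtárik, P. 2015. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.* Numbering as in arXiv:1312.5799.
- Hayakawa, S.; Oberhauser, H.; Lyons, T. 2022. Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- Karnin, Z.; Lang, K.; Liberty, E. 2016. Optimal quantile approximation in streams. *FOCS*.
- Li, J.; Liao, S. 2022. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning*.
- Li, J.; Liao, S. 2023a. Improved kernel alignment regret bound for online kernel learning. *AAAI*. arXiv:2212.12989.
- Li, J.; Liao, S. 2023b. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. *ICML*.
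- Li, J.; Liao, S. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.
- Liao, S.; Li, J. 2021. High-probability kernel alignment regret bounds for online kernel selection. *ECML PKDD*.
- Liao, Y.; Li, J.; Liao, S.; Hu, Q.; Dang, J. 2024. Ahpatron: a new budgeted online kernel learning machine with tighter mistake bound. *AAAI*.
- Nesterov, Y. 2009. Primal-dual subgradient methods for convex problems. *Math. Program.*
- Zhao, P.; Wang, J.; Wu, P.; Jin, R.; Hoi, S. C. H. 2012. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. *ICML*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Basic Lemmas

**Lemma 1.** *Let $\theta,v\in\mathcal H$ and $V\ge0$. Put $\Phi=\sqrt{\|\theta\|^2+V}$ and $\Phi'=\sqrt{\|\theta+v\|^2+V+\|v\|^2}$. Then, with $0/0=0$,*
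$$
\Phi'-\Phi-\langle\theta/\Phi,v\rangle\le4\left(\sqrt{V+\|v\|^2}-\sqrt V\right).
$$

*Proof.* Assume $x=\|v\|>0$. The right side equals $4x^2/(\sqrt{V+x^2}+\sqrt V)$.

If $x^2\le8V$, it is at least $x^2/\sqrt V$. By concavity of the square root, the left side is at most $x^2/\Phi\le x^2/\sqrt V$.

If $x^2>8V$, the right side is at least $2\sqrt2x$. The triangle inequality gives $\Phi'\le\Phi+\sqrt2x$, so the left side is at most $(1+\sqrt2)x$. ∎

**Lemma 2.** *Let $\xi$ be uniform on $\{-1,1\}^n$ or on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Then $\mathbb E\exp\langle v,\xi\rangle\le\exp(\|v\|^2/2)$ for all $v$. If $P$ is an orthogonal projection of rank at most $k$, then $\mathbb P(\|P\xi\|^2\ge x)\le2^{k/2}\exp(-x/4)$.*

*Proof.* In both cases $\langle v,\xi\rangle$ is symmetric, and its even moments are at most those of a centered Gaussian of variance $\|v\|^2$. This gives the first claim. For an independent standard Gaussian vector $g$,
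$$
\mathbb E\exp(\|P\xi\|^2/4)=\mathbb E\exp(\langle Pg,\xi\rangle/\sqrt2)\le\mathbb E\exp(\|Pg\|^2/4)\le2^{k/2}.
$$
Now apply Markov's inequality. ∎

**Lemma 3** (special case of Fercoq and Richtárik 2015, Theorem 3 and Lemma 2). *Let $\Psi$ be a convex quadratic whose Hessian has diagonal entries at most $L_0$. Let $\mathbf u^*$ minimize it on $[-1,1]^q$. Run their algorithm APPROX from $0$, with one uniformly random coordinate per iteration and all step parameters equal to $L_0$. Its iterate $\mathbf u$ after $J$ iterations lies in the cube, and*
$$
\mathbb E[\Psi(\mathbf u)]-\Psi(\mathbf u^*)\le\frac{4q^2}{(J-1+2q)^2}\left(\Psi(0)-\Psi(\mathbf u^*)+\frac{L_0}2\|\mathbf u^*\|^2\right).
$$
*It stores $O(q)$ numbers. An iteration uses one partial derivative and $O(q)$ other operations.*

**Lemma 4.** *If $\kappa$ is normalized, then $L^*(1)\le\mathcal A_T$ (Liao et al. 2024). If $\kappa(\mathbf x,\mathbf x)\in[A,1]$, then $L^*(3/\sqrt A)\le2\mathcal A_T/A$.*

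*Proof.* In the first case, $\|\mu\|\le1$, and the loss of $\mu$ is $\sum_t(1-\langle\mu,z_t\rangle)=\mathcal A_T$.

In the second case, use the zero hypothesis if $\mathcal A_T\ge AT/2$. Otherwise $\|\mu\|^2\ge A/2$, and we use $2\mu/\|\mu\|^2$. With $\omega_t=\langle\mu,\mu-z_t\rangle/\|\mu\|^2$, its loss in round $t$ is $\max\{0,2\omega_t-1\}\le\omega_t^2\le2\|z_t-\mu\|^2/A$. ∎

**Lemma 5.** *Consider any epoch against an adaptive adversary, given the history at its start, and let $k\ge1$. Under (P), $\operatorname{res}(k)=O(Tk^{1-p})$. Under (E), $\operatorname{res}(k)=O(Tk\rho^{k/2}+T2^{-k})$.*

*Proof.* Fix $\eta>0$ and start from $F_0=\{0\}$. While the dimension is below $k$, add $z_j$ to the subspace with probability $p_j=\min\{1,\operatorname{dist}^2(z_j,F_{j-1})/\eta\}$. Use coins independent of the run. This defines a $k$-chain. Condition on the whole run.

Before dimension $k$ is reached, the expectation of $\delta_j$ given the earlier coins is at most $\eta p_j$. There are at most $k$ additions, so these inputs contribute at most $\eta k$ in expectation. The later inputs contribute at most $T$.

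The probability that given inputs $j_1<\dots<j_k$ are the ones added is at most
$$
\eta^{-k}\prod_{i=1}^k\operatorname{dist}^2\bigl(z_{j_i},\operatorname{span}\{z_{j_1},\dots,z_{j_{i-1}}\}\bigr).
$$
The product is a principal minor of $\mathbf K_T$. The sum of all principal minors of order $k$ is $\Sigma_k=\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}$. So, if $\Sigma_k\le(\eta/2)^k$ on every run,
$$
\operatorname{res}(k)\le\eta k+T2^{-k}.
$$

Under (P), put $c_p=\int_0^\infty\ln(1+x^{-p})\,dx<\infty$. Then
$$
(k^p/R_0)^k\,\Sigma_k\le\prod_i\bigl(1+(k/i)^p\bigr)\le\exp(c_pk),
$$
so we may take $\eta=2\exp(c_p)R_0k^{-p}$.

Under (E), $\Sigma_k\le\prod_{j=1}^k\sum_{i\ge j}R_0\rho^i\le(R_0\rho^{k/2}/(1-\rho))^k$. So we may take $\eta=2R_0\rho^{k/2}/(1-\rho)$. ∎

## B Proof of Theorem 1(b)

**Lemma 6.** *SHRINK keeps the weights nonnegative, preserves their sum and their means, and removes at least $s/2400$ vectors. It uses space $O(ds)$ and expected time $O(ds^2(m/s)^{19/20})$. Let $\varepsilon$ be the change in the weighted sum. If $\dim F\le s/800$ and $\operatorname{dist}^2(z_i,F)\le\delta_i$ for all $i$, then*
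$$
\mathbb E\|\varepsilon\|^2\le C\frac ms\sum_ia_i\delta_i+Cs\left(\frac ms\right)^{19/20}.
$$

*Proof.* We use $s/4\le q\le s/3$, $3\le b\le4m/s$ and $a_{2q}\le m/q=b$.

**The weights.** The three coefficients in (2) sum to zero. Each is at most the corresponding weight in absolute value. So step 2 preserves the sum, the means and nonnegativity. Step 3 does so too.

If $|u_i|\ge1-\sigma/b$, then after step 2 one of the weights with index $i$ or $q+i$ is at most $\sigma$, whichever sign was drawn. So at least $q/200\ge s/800\ge2$ weights are at most $\sigma$. Step 3 removes at least a third of these vectors.

**The spectrum of $Q$.** The absolute coefficients of $v_i$ sum to $2a_{q+i}\le2b$. Hence $Q_{ii}\le4b^2$. By Cauchy–Schwarz, $\sum_i\operatorname{dist}^2(v_i,F)\le2b\sum_ia_i\delta_i$.

Let $l=\lfloor q/100\rfloor$ and $\lambda=\lambda_{l+1}(Q)$. Since $l+1-\dim F\ge q/200$, identity (1) and the bound on the trace give
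$$
q\lambda\le400b\sum_ia_i\delta_i,\qquad\lambda\le400b^2.\tag{5}
$$

**A trial with $\nu\ge100\lambda$ is accepted with probability at least $3/4$.** Let $E$ be spanned by the top $l$ eigenvectors of $Q$. For an index set $I$, let $\mathbb R^I$ be the corresponding coordinate subspace. Consider the event
$$
\operatorname{dist}^2(\xi,E+\mathbb R^I)>q/2\quad\text{for all }I\text{ with }|I|\le l.\tag{6}
$$
It suffices to check $|I|=l$. By Lemma 2, the event fails with probability at most
$$
\binom ql2^l\mathrm e^{-q/8}\le(200\mathrm e)^{q/100}\mathrm e^{-q/8}\le\mathrm e^{-q/20}\le\frac18 .
$$
Let $\mathbf u^*$ minimize $\Psi$ on the cube. We have $\Psi(0)-\Psi(\mathbf u^*)\le q$, $L_0\ge2$ and $J\ge230q(b/\sigma)^{3/2}$. So Lemma 3 bounds the expected gap by $4q^3L_0/J^2\le q\sigma/(3200b)$. With probability at least $7/8$,
$$
\Psi(\mathbf u)-\Psi(\mathbf u^*)\le\frac{q\sigma}{400b}.\tag{7}
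$$

Assume (6) and (7). Since $\Psi(\mathbf u^*)\le0$ and $\Psi(\mathbf u)\le q$, we have $\mathbf u^{*\top}Q\mathbf u^*\le2\nu q$ and $\mathbf u^\top Q\mathbf u\le4\nu q$. The latter is the first acceptance condition.

The component of $Q\mathbf u^*/\nu$ orthogonal to $E$ has squared norm at most $\lambda\,\mathbf u^{*\top}Q\mathbf u^*/\nu^2\le q/50$. Put $g=\nabla\Psi(\mathbf u^*)=Q\mathbf u^*/\nu-\xi$ and $I=\{i:|g_i|\ge1/2\}$. Then
$$
\operatorname{dist}(\xi,E+\mathbb R^I)\le\sqrt{q/50}+\sqrt q/2<\sqrt{q/2}.
$$
So (6) forces $|I|\ge l+1>q/100$.

Optimality on the cube gives $|u_i^*|=1$ for $i\in I$, and $g_i(u_i-u_i^*)\ge0$ for all $i$. By convexity,
$$
\frac12\sum_{i\in I}|u_i-u_i^*|\le\langle g,\mathbf u-\mathbf u^*\rangle\le\Psi(\mathbf u)-\Psi(\mathbf u^*).
$$
By (7), at most $q/200$ indices in $I$ have $|u_i-u_i^*|>\sigma/b$. The other indices in $I$ give the second acceptance condition.

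**Error and time.** Let $\nu_0\le\sigma^2+200\lambda$ be the first trial value that is at least $100\lambda$. The accepted value satisfies $\mathbb E\nu\le\nu_0\sum_{j\ge0}2^j4^{-j}=2\nu_0$. Step 2 therefore has expected squared error
$$
\mathbb E[\mathbf u^\top Q\mathbf u]\le8q(\sigma^2+200\lambda).
$$
In step 3, a pair with weights $a,a'$ contributes variance $aa'\|z-z'\|^2\le4\sigma^2$. These errors are conditionally centered, so their variances add. The error bound follows from (5) and $\sigma^2=b^{4/5}$.

By (5), the expected number of trials is $O(\ln b)$. A partial derivative takes $O(q)$ kernel evaluations, and the acceptance test takes $O(q^2)$. The expected time is $O(dq^2b^{9/10}\ln b)$, which is within the stated bound. ∎

*Proof of Theorem 1(b).* Assume $M>B$.

**Space.** The sequence $D_r$ increases strictly and never passes $D$. It grows by a factor of at least $41/40$ while $D_r\le D/2$. After that, $D-D_r$ is multiplied by at most $39/40$ at each step. Hence $h=O(\ln D)=O(\ln\ln T)$. For small enough $c_0$, this gives $n_r\ge1600k_r\ge1600$.

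The number of stored vectors is at most
$$
m_h+\sum_{r<h}n_r\le\frac B4+\frac B4\left(\frac{\pi^2}6+1\right)<B.
$$
During a call at level $r$, the buffer represents inputs from one aligned block of $m_r$ consecutive inputs. Its size and total weight are at most $m_r$, so Lemma 6 applies.

**One call.** Fix $r$ and a $k_r$-chain. We apply Lemma 6 with the current subspace of the chain. During a call, $S=\sum_ia_i\delta_i$, summed over the buffer, is a nonnegative martingale. Let $S_0$ be its initial value.

For each $j\ge0$, at most $C$ applications of SHRINK start from a size in $(2^jn_r,2^{j+1}n_r]$. Each starts at a stopping time. By optional stopping, the value of $S$ at that time has expectation at most $S_0$, where we count zero if the time never comes. The first terms in Lemma 6 therefore sum to at most $C(m_r/n_r)S_0$ in expectation.

The sizes decrease geometrically from at most $B$. So the second terms sum to at most $CB(m_r/B)^{19/20}$, and the expected time of the call is $O(dB^2(m_r/B)^{19/20})$.

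**All calls.** Put $\phi_r=m_r/m_{r+1}$. By construction,
$$
\phi_r\le2\cdot2^{\min\{D_r,\,D-D_r\}/40}.\tag{8}
$$
An input takes part in at most $\phi_r$ calls at level $r$. Its weight is a nonnegative martingale that starts at $1$, and $\delta_i$ is known when it arrives. So the values $S_0$ at level $r$ have expected sum at most $\phi_r\,\mathbb E\sum_i\delta_i$.

Using (8), $D_r\ge r$ and $n_r\ge B/(8(r+1)^2)$, we get
$$
\frac{\phi_rm_r}{n_r}\le16\frac MB(r+1)^22^{-39r/40}\le C\frac MB2^{-r/2}.
$$
Taking the infimum over chains separately at each level gives the second term of the theorem.

There are at most $M\phi_r/m_r$ calls at level $r$, and $m_r\ge2^{D-D_r}B/8$. By (8), the remaining error is at most
$$
CM\sum_r\phi_r(B/m_r)^{1/20}\le CM\sum_r2^{-(D-D_r)/40}\le CM .
$$
The same sum bounds the expected time by $O(dBM)$. The errors of all applications of SHRINK are martingale differences, so their variances add up to $\mathbb E\sum_j\|\varepsilon_j\|^2$. ∎

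## C Proof of Theorem 2 and Corollary 1

Let $N$ be the number of active rounds, and let $\bar N=\mathbb E[N]$. Summing over active rounds, put $G=\sum_tz_t$ and $Y=\sum_t\langle f_t,z_t\rangle$.

The learner's loss is $N-Y\ge0$. The loss of any $g\in\mathcal H$ is at least $N-\langle g,G\rangle$. Therefore
$$
\mathrm{Reg}\le U\|G\|-Y,\qquad N\le L^*(u)+u\|G\|,\qquad Y\le N.\tag{9}
$$

**One epoch.** Condition on the history at the start of the epoch with parameter $M$. Let $G_M$ and $Y_M$ be its parts of $G$ and $Y$, and let $\theta$ and $V$ be the final values. Each increment of $\theta$ is $z_j+\varepsilon_j$, with $\varepsilon_j$ conditionally centered. Theorem 1 and $\operatorname{res}(k)\le\min\{\tau(k),M\}$ give
$$
\mathbb E[V]=\mathbb E\sum_j\bigl(\|z_j\|^2+\|\varepsilon_j\|^2\bigr)\le CM\min\{\gamma_B,\,1+M/B\}.
$$
Sum Lemma 1 over the epoch. The terms linear in $\varepsilon_j$ have mean zero, so
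$$
\mathbb E\|\theta\|\le\frac{\mathbb E[Y_M]}{2U}+4\sqrt{\mathbb E[V]}.
$$
Also $\theta-G_M=\sum_j\varepsilon_j$, whose expected norm is at most $\sqrt{\mathbb E[V]}$. Hence $\mathbb E\|G_M\|\le\mathbb E[Y_M]/(2U)+5\sqrt{\mathbb E[V]}$.

**All epochs.** The first round of an epoch is active, so every epoch that starts has $M\le N$. Over these epochs, $\sum M\le2N$ and $\sum\sqrt M\le4\sqrt N$. Summing and applying Jensen's inequality gives, for an absolute constant $C_1$,
$$
\mathbb E\|G\|\le\frac{\mathbb E[Y]}{2U}+\Xi,\qquad\Xi=C_1\min\left\{\sqrt{\gamma_B\bar N},\ \sqrt{\bar N}+\frac{\bar N}{\sqrt B}\right\}.\tag{10}
$$
By (9) and (10),
$$
\mathbb E[\mathrm{Reg}]\le2U\,\mathbb E\|G\|-\mathbb E[Y]\le2U\Xi.\tag{11}
$$

**The number of active rounds.** Write $\bar L=\mathbb E[L^*(u)]$. Since $u\le U$, (9) and (10) give $\bar N\le\bar L+\bar N/2+u\Xi$. That is,
$$
\bar N\le2\bar L+2u\Xi .
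$$
The first bound on $\Xi$ gives $2u\Xi\le\bar N/2+2C_1^2\gamma_Bu^2$. So $\bar N\le4\bar L+4C_1^2\gamma_Bu^2$, and (11) yields (3).

If $u\le\sqrt B/(8C_1)$, the second bound gives $2u\Xi\le\bar N/2+4C_1^2u^2$. So $\bar N\le4\bar L+8C_1^2u^2$, and (11) yields (4).

We used that the sequence is fixed only through $\operatorname{res}(k)\le\tau(k)$. The statement for adaptive adversaries is therefore proved too. The cost bounds follow from Theorem 1, Appendix F and $\sum M\le2T$. ∎

*Proof of Remark 1.* There are no rounding errors, and $V$ is at most the number of active rounds in the epoch. Lemma 1 gives $\|G\|\le Y/(2U)+4(\sqrt N+N/\sqrt B)$ on every run. The argument after (10) then applies without expectations. ∎

*Proof of Corollary 1.* Apply (4) with $u=1$. By Lemma 4, $\Lambda\le\bar{\mathcal A}$, which gives part 1.

Under (P), use Lemma 5. For DAR-M, $k_r\ge c_0B/(2(r+1)^2)$, and $\sum_r2^{-r/2}(r+1)^{2p-2}$ converges. Thus $\gamma_B=1+O(T/B^p)$ for both variants, which gives part 2.

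Under (E), the stated budgets make $\lfloor B/4\rfloor$, respectively every $k_r$, at least a sufficiently large multiple of $\ln T$. Lemma 5 then gives $\gamma_B=O(1)$, and part 3 follows.

For the last claim, take $u=U$. Use (3) when $\gamma_B=O(1)$, and (4) when $B\ge CU^2$. ∎

## D Proof of Theorem 3

Put $\alpha=\sqrt{\gamma B/N}\le1/\sqrt2$. Let $e_*,e_0,e_1,\dots,e_n$ be orthonormal. In both constructions, the first $N$ instances are
$$
\mathbf x_t=\sqrt{1-\alpha^2}\,e_0+\alpha g_t,
$$
where the $g_t$ are i.i.d. unit vectors in the span of $e_1,\dots,e_n$. The other rounds repeat one instance, either $e_*$ or $e_0$, with label $+1$. The comparator will have zero loss on those rounds.

Comparing every $z_t$ with the repeated instance gives $\mathcal A_T\le4N$. Identity (1) with $F=\operatorname{span}\{e_*,e_0\}$ gives $\tau(2)\le N\alpha^2=\gamma B$. The rank is at most $n+2$.

**(a)** Let $n=64B$, and repeat $e_*$. For $t\le N$, let $(g_t,y_t)=(e_i,(-1)^i)$ with $i$ uniform in $\{1,\dots,n\}$. The comparator
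$$
f=e_*+\frac U{2\sqrt n}\sum_{i=1}^n(-1)^ie_i
$$
lies in $\mathbb H$. Its margin in each of these rounds is $U\alpha/(2\sqrt n)\le1$.

The learner's $f_t$ has at most $B$ nonzero coordinates among $e_1,\dots,e_n$. The labels are balanced, so
$$
\mathbb E[y_tf_t(\mathbf x_t)\mid f_t]=\frac\alpha n\sum_{i=1}^n(-1)^i\langle f_t,e_i\rangle\le\frac{2U\alpha\sqrt B}n=\frac{U\alpha}{4\sqrt n}.
$$
The expected regret is thus at least $NU\alpha/(4\sqrt n)=U\sqrt{N\gamma}/32$.

**(b)** Let $n=\lceil256B\ln^2N\rceil$ and $\beta=1/(2\sqrt n)$, and repeat $e_0$. Let $g_t$ be uniform on the unit sphere. Set $y_t=-1$ exactly when $g_{t,1}<-\beta$, and let $\pi_-$ be the probability of this event. Note that $U\alpha\beta\le1$.

*The comparator.* Take
$$
f=\frac{1+U\alpha\beta/2}{\sqrt{1-\alpha^2}}\,e_0+\frac U2e_1 .
$$
Then $\|f\|^2\le9/2+U^2/4\le U^2$ and $f(e_0)\ge1$. For $t\le N$, we have $f(\mathbf x_t)=1+\frac{U\alpha}2(g_{t,1}+\beta)$. The loss is zero on positive examples and at most $2$ on negative ones. It is at most $2-U\alpha\beta/4$ when $g_{t,1}<-3\beta/2$.

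The variable $ng_{t,1}^2$ has mean $1$ and second moment at most $3$. By symmetry and the Paley–Zygmund inequality, the last event has probability at least $(7/16)^2/6\ge1/32$. The comparator's expected loss per round is therefore at most $2\pi_--U\alpha\beta/128$.

*The learner.* Let $\Pi_t$ project onto the span of the vectors $g_j$ of the instances kept at the start of round $t\le N$. Given the past, everything the learner observes about $\mathbf x_t$ is a function of $\Pi_tg_t$. Given also $\Pi_tg_t$, the variable $g_{t,1}$ is symmetric about $\langle\Pi_te_1,g_t\rangle$. So the conditional probability $\pi_t$ of the label $-1$ is at most $1/2$, except on the event
$$
\mathcal B_t=\{\langle\Pi_te_1,g_t\rangle<-\beta\}.
$$
Every prediction has conditional expected loss at least $2\min\{\pi_t,1-\pi_t\}$. The learner's expected loss is therefore at least $2\pi_--2\mathbb P(\mathcal B_t)$.

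*The exceptional event.* Put $\eta=1/(16\ln N)$. For any fixed set of $B$ indices, the span of the corresponding $g_j$ is a uniformly random subspace. Rotation invariance, Lemma 2 and a union bound over these sets give
$$
\mathbb P(\|\Pi_te_1\|^2>\eta)\le N^B2^{B/2}\exp(-n\eta/4)\le2^{B/2}N^{-3B}\le N^{-2}.
$$
If $\|\Pi_te_1\|^2\le\eta$, the first claim of Lemma 2 bounds the conditional probability of $\mathcal B_t$ by $\exp(-n\beta^2/(2\eta))=N^{-2}$. Hence $\mathbb P(\mathcal B_t)\le2N^{-2}$. For $N\ge C$ we conclude that
$$
\mathbb E[\mathrm{Reg}]\ge\frac{NU\alpha\beta}{128}-\frac4N\ge\frac{cU\sqrt{N\gamma}}{\ln N}.\qquad∎
$$

## E Proof of Theorem 4

The hypothesis $f_t$ is independent of $(\mathbf x_t,y_t)$, and $\mathbb E[L^*]\le T\mathcal E^*$. So the excess risk is at most $\mathbb E[\mathrm{Reg}]/T$. Condition on the sample and apply (3). The Cauchy–Schwarz inequality then gives the first claim.

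For the second claim, apply (1) with $F$ spanned by the top $k$ eigenvectors of the covariance operator. This gives $\mathbb E[\tau(k)]=O(Tk^{1-p})$. As in the proof of Corollary 1, $\bar\gamma=O(1)$ for $B=\Theta(T^{1/p})$. Now take $u=U$. ∎

## F Computing

A prediction takes at most $B$ kernel evaluations. In an active round without rounding, the increment has squared norm $\kappa(\mathbf x_t,\mathbf x_t)$, and
$$
\|\theta+z_t\|^2=\|\theta\|^2+2y_t\theta(\mathbf x_t)+\kappa(\mathbf x_t,\mathbf x_t).
$$

**WALK** stores $\Gamma^{-1}$ and the Gram matrix of the retained vectors. Each input enters and leaves the free set at most once. The block inverse formula handles either change in time $O(dB+B^2)$. The matrix $H$, all step lengths and the norms needed by DAR take time $O(B^2)$ per move.

**MERGE** rounds in only one of every $m_h>B/8$ active rounds. In such a round, it keeps the old weights and instances until all calls finish. It then computes $\|\theta'\|^2$ and $\|\theta'-\theta\|^2$ as double sums, in time $O(dB^2)$ and space $O(dB)$. This adds amortized time $O(dB)$ per round.
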